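# The Maximum Number of Sources in CONFAC-Based Blind Identification Is N² − 4 for N ≥ 200 Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Hessians of the cumulant generating function of a complex mixture follow a constrained factor (CONFAC) decomposition. We ask for the largest number of sources at which this decomposition, with exact data and free source coefficients, determines at least one mixing matrix. For N ≥ 200 sensors, the answer is exactly N² − 4. For every N ≥ 4, a simpler construction reaches N² − 5. Both values exceed the known generic bound (N − 1)². The mixing matrices are specially chosen, but they work with arbitrary independent, bounded, nonconstant sources and almost every set of at least as many differentiation points as sources. The upper bound N² − 4 holds for all mixing matrices when N ≥ 70. It holds for all N ≥ 3 when the Hermitian outer products of the columns are linearly independent.**

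***Index Terms*—Blind identification, CONFAC decomposition, essential uniqueness, Hermitian forms, underdetermined mixtures.**

## I. Introduction

Blind identification of an underdetermined mixture seeks the mixing matrix of $K$ sources from the outputs of $N<K$ sensors. One family of methods uses derivatives of the cumulant generating function (CGF) away from the origin [2], [3]. For complex sources, de Almeida, Luciani, Stegeman and Comon [1] showed that the second-order derivatives obey a CONFAC decomposition. They gave a sufficient test for uniqueness, reported successes up to $(N,K)=(5,6)$, and left the general question open. Their test cannot succeed beyond $K=N(N+1)/2$ (Remark 1).

The strongest related guarantees concern joint diagonalization of Hermitian matrices, which is one half of the CONFAC model. Improving on [4], Domanov and De Lathauwer [5, Th. 2] proved generic uniqueness for $K\le (N-1)^2$, given enough matrices. Generic mixtures leave little further room. By the real trisecant theorem of Ranestad, Seigal and Wang [6, Th. 1.6], the span of $K\ge (N-1)^2+2$ random rank-one Hermitian matrices contains infinitely many other rank-one directions.

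Special matrices are less well understood. A real decomposition can be unique while finitely many complex competitors exist [7]. Wang and Seigal [8] study special spaces of symmetric matrices with finitely many rank-one directions, mostly over $\mathbb C$, where finiteness forces codimension at least $N-1$. Degtyarev, Itenberg and Kharlamov [9] showed that an intersection of three real quadrics can have quadratically many components. For uniqueness we need such components to be single points, and the associated rank-one matrices to form a basis.

In this work, we show that four Hermitian equations can achieve this and that three cannot.

Contributions:

- We prove that the CONFAC mixing matrix is never unique when $K\ge N^2-3$ and $N\ge70$. Under a linear independence assumption, the same holds for all $N\ge3$.
- We construct uniquely identifiable mixtures of $N^2-5$ sources for every $N\ge4$. This gives 11 sources for four sensors and 20 for five.
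- We construct uniquely identifiable mixtures of $N^2-4$ sources for every $N\ge200$, which matches the upper bound.

The upper bound concerns the decomposition of [1], in which the source coefficients are unconstrained. It does not limit methods that use the whole distribution of the observations [10]. We make no claim about conditioning or finite samples.

Section II puts the model in complex form and Section III states the results. Section IV proves the upper bound, and Sections V and VI give the constructions. Three longer arguments are placed in the appendices.

Notations: $\bar{\ }$, $^T$ and $^H$ denote conjugate, transpose and conjugate transpose. Nonzero vectors are also viewed as points of the complex projective space $\mathbb P^{N-1}$. A *form* is a Hermitian form on $\mathbb C^N$, identified with its matrix. For $t\in\mathbb C$ we write $y=|t|^2$ and $\theta=\arg t$. The space $\mathcal P_d$ consists of the real-valued polynomials of degree at most $d$ in each of $t,\bar t$. The *frequency* of $t^i\bar t^j$ is $i-j$. Thus, for $f\ge0$, the component of frequency $f$ of an element of $\mathcal P_d$ is $t^f$ times a polynomial in $y$ of degree at most $d-f$.

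## II. Preliminaries: The CONFAC Model in Complex Form

Consider a mixture of $K$ independent sources in independent Gaussian noise. The mixing matrix is $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]\in\mathbb C^{N\times K}$, with $\mathbf h_k=\mathbf a_k+i\mathbf b_k$. Let $\varphi_k$ be the CGF of source $k$, a function on $\mathbb C=\mathbb R^2$. For differentiation points $\boldsymbol\xi_1,\dots,\boldsymbol\xi_R\in\mathbb C^N$, set

$$G^{ij}_{rk}=\partial_i\partial_j\varphi_k(\mathbf h_k^H\boldsymbol\xi_r)-\partial_i\partial_j\varphi_k(0).$$

The three denoised derivative tensors of [1] have slices

$$\begin{aligned}
\mathbf Y^{(1)}_r&=\textstyle\sum_k \big[G^{11}_{rk}\mathbf a_k\mathbf a_k^T-G^{12}_{rk}(\mathbf a_k\mathbf b_k^T+\mathbf b_k\mathbf a_k^T)+G^{22}_{rk}\mathbf b_k\mathbf b_k^T\big],\\
\mathbf Y^{(2)}_r&=\textstyle\sum_k \big[G^{11}_{rk}\mathbf b_k\mathbf b_k^T+G^{12}_{rk}(\mathbf a_k\mathbf b_k^T+\mathbf b_k\mathbf a_k^T)+G^{22}_{rk}\mathbf a_k\mathbf a_k^T\big],\\
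\mathbf Y^{(3)}_r&=\textstyle\sum_k \big[G^{11}_{rk}\mathbf a_k\mathbf b_k^T+G^{12}_{rk}(\mathbf a_k\mathbf a_k^T-\mathbf b_k\mathbf b_k^T)-G^{22}_{rk}\mathbf b_k\mathbf a_k^T\big].
\end{aligned}\tag{1}$$

Put $c_{rk}=G^{11}_{rk}+G^{22}_{rk}\in\mathbb R$ and $d_{rk}=G^{11}_{rk}-G^{22}_{rk}+2iG^{12}_{rk}\in\mathbb C$. Direct expansion gives

$$\begin{aligned}
\mathbf Y^{(1)}_r+\mathbf Y^{(2)}_r+i(\mathbf Y^{(3)T}_r-\mathbf Y^{(3)}_r)&=\textstyle\sum_k c_{rk}\mathbf h_k\mathbf h_k^H,\\
\mathbf Y^{(1)}_r-\mathbf Y^{(2)}_r+i(\mathbf Y^{(3)T}_r+\mathbf Y^{(3)}_r)&=\textstyle\sum_k d_{rk}\mathbf h_k\mathbf h_k^T.
\end{aligned}\tag{2}$$

The changes of data and coefficients are invertible, so (1) and (2) are equivalent. We call $\mathbf h\mathbf h^H$ and $\mathbf h\mathbf h^T$ the *Hermitian square* and the *symmetric square* of $\mathbf h$.

*Remark 1:* The first step of the test in [1, Sec. V] requires the coefficients of a slice to be determined by that slice, given $\mathbf H$. By (2), the symmetric squares must then be independent, so $K\le N(N+1)/2$.

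## III. Problem Formulation

### A. The largest number of sources

*Definition 1:* Given data (1), $\mathbf H$ is *essentially unique* if every representation (1) of these data with $K$ terms and arbitrary real coefficients has the same mixing matrix, up to permutation and nonzero complex scaling of columns. Let $K_{\max}(N)$ be the largest $K$ for which this happens for some $\mathbf H$, some $R$ and some coefficients.

Define

$$U(\mathbf H)=\operatorname{span}_{\mathbb R}\{\mathbf h_k\mathbf h_k^H\},\qquad V(\mathbf H)=\operatorname{span}_{\mathbb C}\{\mathbf h_k\mathbf h_k^T\},$$

$$X(\mathbf H)=\{\mathbf z\in\mathbb P^{N-1}:\mathbf z\mathbf z^H\in U(\mathbf H)\}.$$

The set $X(\mathbf H)$ is the common zero set of the forms in $U(\mathbf H)^\perp$.

*Definition 2:* $\mathbf H$ is *rigid* if its Hermitian squares are independent and $X(\mathbf H)$ consists only of its $K$ columns.

**Theorem 1:** Let $K\ge N^2-3$. Suppose that $N\ge70$, or that $N\ge3$ and the Hermitian squares are independent. Then $\mathbf H$ is not essentially unique, for any $R$ and any coefficients.

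**Theorem 2:** A rigid $N\times(N^2-5)$ matrix exists for every $N\ge4$.

**Theorem 3:** A rigid $N\times(N^2-4)$ matrix exists for every $N\ge200$.

### B. From rigidity to identification

The first part of the next lemma is the familiar full-column-rank argument [11]. The second uses the differentiation device behind the Darmois–Skitovich theorem [12].

**Lemma 1:** Let $\mathbf H$ be rigid, with $K\ge2$. If $[c_{rk}]$ has rank $K$, then $\mathbf H$ is essentially unique. For bounded nonconstant sources, this rank condition holds for almost every choice of $R\ge K$ points.

*Proof:* By (2), an alternative $\hat{\mathbf H}$ satisfies $U(\hat{\mathbf H})\supseteq U(\mathbf H)$. The latter space has dimension $K$. Hence the spaces are equal, and the columns of $\hat{\mathbf H}$ are $K$ distinct points of $X(\mathbf H)$.

For the second part, it suffices to show that the analytic functions $\Delta\varphi_k(\mathbf h_k^H\boldsymbol\xi)-\Delta\varphi_k(0)$ are independent. Suppose a relation involves $k=1$. For each $j\ne1$, differentiate it along a vector orthogonal to $\mathbf h_j$. The inner product of this vector with $\mathbf h_1$ is arbitrary. Thus all derivatives of $\Delta\varphi_1$ of order $K-1$ vanish, and $\Delta\varphi_1$ is a polynomial.

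It is also the variance of an exponentially tilted source, so it is positive and bounded. It is therefore a positive constant, and the circular means of $\varphi_1$ grow quadratically. This is impossible, because the CGF of a bounded source grows at most linearly. □

**Corollary 1:** $K_{\max}(N)=N^2-4$ for $N\ge200$, and $K_{\max}(N)\ge N^2-5$ for $N\ge4$.

## IV. Uniqueness Study: The Upper Bound

**Lemma 2:** The common zero set of at most three forms cannot have three linearly independent isolated points.

*Proof:* Suppose it does. Restrict the forms to the span of these points, and take the points as the basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The restricted forms span a space $\mathcal Q$ of dimension at most three, and they have zero diagonal.

If $\mathbf A\mapsto\mathbf A\mathbf e_1$ were injective on $\mathcal Q$, a basis of $\mathcal Q$ would have independent differentials at $\mathbf e_1$. Since $\mathbb P^2$ has real dimension four, $\mathbf e_1$ would not be isolated. So $\mathcal Q$ contains a nonzero form $\Re(\alpha_1z_2\bar z_3)$. Likewise it contains nonzero forms $\Re(\alpha_2z_3\bar z_1)$ and $\Re(\alpha_3z_1\bar z_2)$.

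These three forms span $\mathcal Q$. They all vanish on the circle $z_3=\Re(\alpha_3z_1\bar z_2)=0$, which passes through $\mathbf e_1$. This is a contradiction. □

*Proof of Theorem 1:* Suppose that $\mathbf H$ is essentially unique, and abbreviate $U,V,X$. By (2), any $\hat{\mathbf H}$ with $K$ columns and

$$U(\hat{\mathbf H})\supseteq U,\qquad V(\hat{\mathbf H})\supseteq V\tag{3}$$

represents the same data. In particular, the columns of $\mathbf H$ are nonzero and pairwise noncollinear.

Let $I$ be the set of $k$ for which $\mathbf h_k\mathbf h_k^T$ lies in the span of the other symmetric squares. Then

$$|I|\ge K-N(N+1)/2.\tag{4}$$

Fix $k\in I$. The matrix $\mathbf h_k\mathbf h_k^H$ is not in the span of the other Hermitian squares, since otherwise $\mathbf h_k$ could be replaced by any vector. Moreover, $\mathbf h_k$ is isolated in $X$, since replacing it by a nearby point of $X$ would preserve (3).

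Assume first that $\dim U^\perp\le3$. This holds whenever the Hermitian squares are independent. Symmetric squares of at most three distinct points are independent, so a nonempty $I$ has at least four elements. By Lemma 2, the corresponding columns lie in a two-dimensional subspace. Their Hermitian squares are independent, so they span all Hermitian matrices supported on that subspace. Then $X$ contains its whole projective line, contradicting isolation.

Hence $I$ is empty. By (4), this forces $N=3$ and $K=6$, and the symmetric squares form a basis. There are three independent columns, and by Lemma 2 one of them is not isolated in $X$. Moving it slightly within $X$ preserves (3), a contradiction.

The remaining case, $\dim U^\perp\ge4$ with $N\ge70$, is treated in Appendix I. □

## V. The Perturbation Approach

We start from a degenerate system of equations whose solutions form a manifold. A small perturbation then removes all but finitely many solutions.

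### A. A degenerate system of four forms

Write $\mathbf z=(\mathbf u,\mathbf z')$, with $\mathbf u=(u_0,u_1)^T\in\mathbb C^2$. Let $\mathbf M(\mathbf z')$ be a two-row matrix depending linearly and injectively on $\mathbf z'$. Assume that $\mathbf z'\mapsto\mathbf x^H\mathbf M(\mathbf z')$ is surjective for every nonzero $\mathbf x\in\mathbb C^2$. The entries of

$$\mathbf Q(\mathbf z)=\mathbf u\mathbf u^H-\mathbf M(\mathbf z')\mathbf M(\mathbf z')^H\tag{5}$$

give four independent forms. On their zero set $Z\subset\mathbb P^{N-1}$ we have $\mathbf u\neq0$. With $\mathbf u_\perp=(-\bar u_1,\bar u_0)^T/\|\mathbf u\|$, this set is also defined by

$$\mathbf u_\perp^H\mathbf M=0,\qquad\operatorname{tr}\mathbf Q=0.\tag{6}$$

The equations (6) have independent differentials: use surjectivity for the first group, and scale $\mathbf u$ for the last. So $Z$ is a compact manifold.

We allow an optional fifth form $A_0$, in which case $Z$ is replaced by $Z\cap\{A_0=0\}$. Let $m\in\{4,5\}$ be the number of *defining forms*.

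A function is *admissible* if it equals $\mathbf u_\perp^H\boldsymbol\Psi(\mathbf z)\mathbf u_\perp$, where $\boldsymbol\Psi(\mathbf z)$ is a Hermitian $2\times2$ matrix depending linearly on $\mathbf z\mathbf z^H$. Equivalently, it is a sum of forms multiplied by the functions

$$1,\qquad (x_1,x_2,x_3)=\big(|u_1|^2,\ \Re (u_1\bar u_0),\ \Im (u_1\bar u_0)\big)/\|\mathbf u\|^2 .$$

In the chart $t=u_1/u_0$ we omit the positive factor $1/(1+y)$. Admissible functions are then the real-valued combinations of products of $z_i\bar z_j$ with $1,t,\bar t,y$. Smooth positive factors, including the normalization of $\mathbf z$, do not affect the conditions below.

**Proposition 1:** Let $\mathbf M_s$ and an admissible function $F_s$ depend smoothly on a small real parameter $s$. Denote the zero set of the defining forms by $Z_s$. Assume:

- **C1.** On $Z_0$, the function $F_0$ is nonnegative and has a finite zero set $T$. At each point of $T$, the optional equation $A_0=0$ is transversal to (6), and the Hessian of $F_0|_{Z_0}$ is positive definite. The lines $\mathbb C\mathbf u$ at the points of $T$ are distinct.
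- **C2.** Each $\tau\in T$ starts a smooth path $\mathbf z_\tau(s)\in Z_s$ along which $F_s$ and the differential of $F_s|_{Z_s}$ are $O(s^4)$.
- **C3.** If forms $B,B'$ satisfy $(B+sB')(\mathbf z_\tau(s))=O(s^2)$ for all $\tau\in T$, then $B$ is a combination of the defining forms of $Z_0$.

Then a rigid $N\times(N^2-m)$ matrix exists.

*Proof.* See Appendix II.

If nothing depends on $s$, C2 is automatic. Condition C3 then says that the only forms vanishing on $T$ are the combinations of the defining forms.

### B. Proof of Theorem 2

Let $n=N-2\ge2$, let $\mathbf z=(\mathbf u,\mathbf w)$, and take $\mathbf M$ to be the Hankel matrix

$$\mathbf W=\begin{bmatrix}w_0&\cdots&w_{n-2}\\ w_1&\cdots&w_{n-1}\end{bmatrix}.\tag{7}$$

The zeros of (5) with $u_0\ne0$ are

$$\mathbf z=(a,at,1,t,\dots,t^{n-1}),\qquad |a|^2=D:=1+y+\dots+y^{n-2}.$$

Let $q=\lambda(1+t^n)$ with $\lambda=\sqrt{(n-1)/2}$, and take

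$$F=|u_0-\lambda(w_0+tw_{n-1})|^2=|a-q|^2 .$$

This function is admissible. At the zeros of (5) with $u_0=0$, it equals $\lambda^2|w_{n-1}|^2>0$.

When $a=q$, the vector $\mathbf z$ is a fixed invertible linear image of $(1,t,\dots,t^{n+1})$. This identifies the forms with $\mathcal P_{n+1}$. The span of the forms (5) becomes $\Xi\mathcal P_1$, where $\Xi=|q|^2-D$. Let $A_0$ correspond to $\prod_{j=1}^{n+1}(y-y_j)$, with distinct $y_j$ close to 1.

On $y=1$ we have $\Xi=2\lambda^2\cos n\theta$. So $\Xi$ has exactly $2n$ simple zeros on each circle $y=y_j$, and these zeros give $T$. Near each of them, $\Re(a-q)$, $\Im(a-q)$ and $A_0$ are coordinates on the three-dimensional manifold (6). This proves C1.

Suppose $\pi\in\mathcal P_{n+1}$ vanishes on $T$. On the first circle, $\pi$ is $\Xi$ times a real trigonometric polynomial of degree at most one. Hence $\pi=\Xi\ell+(y-y_1)\pi_1$, with $\ell\in\mathcal P_1$ and $\pi_1\in\mathcal P_n$. The second circle similarly gives $\pi_1=\alpha\Xi+(y-y_2)\pi_2$, with $\alpha\in\mathbb R$ and $\pi_2\in\mathcal P_{n-1}$.

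Now $\pi_2$ has $2n$ zeros on each of the other $n-1$ circles, so it vanishes on them. It is thus a multiple of $\prod_{j\ge3}(y-y_j)$, and $\pi\in\Xi\mathcal P_1+\mathbb RA_0$. This is C3, and Proposition 1 applies with $m=5$. □

## VI. Attaining the Upper Bound

We now prove Theorem 3. With no fifth form available, the circles must come from $F$ itself. Two more coordinates let us produce slightly fewer than $N$ circles. That is too few for C3, so we also bend the circles, using the parameter $s$.

Let $n=N-4\ge196$. Choose $e\in\{8,9\}$ so that $J=n-e$ is even.

### A. The system and the function

Let $D=\sum D_{ij}t^i\bar t^j\in\mathcal P_{n-2}$ have a positive definite coefficient matrix $\mathbf D$. Write $\mathbf z=(\mathbf u,\mathbf v,\mathbf w)\in\mathbb C^2\times\mathbb C^2\times\mathbb C^n$, and take $\mathbf M=[\mathbf v,\ \mathbf W\mathbf D^{1/2}]$ with $\mathbf W$ as in (7). The points of $Z$ with $u_0\neq0$ are

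$$\mathbf z=(a,at,\ b,bt,\ c,ct,\dots,ct^{n-1}),\qquad |a|^2-|b|^2=D|c|^2.\tag{8}$$

Define

$$\kappa=1+3y+y^2,\quad \omega=\sqrt{1+4y+y^2},\quad \rho=(1+y)\omega,\quad \mu=\frac1{\kappa+\rho}.$$

Then $\rho^2=\kappa^2-y^2$ and $1-\mu^2y^2=2\rho\mu$. Let

$$q=\lambda(1+\delta t^g+t^n),\qquad \sigma=|q|^2,\qquad g=\lfloor n/2\rfloor,$$

with $\lambda,\delta>0$ to be chosen. For $p\in\mathcal P_n$, the expression

$$F=\kappa(|a|^2+|b|^2)-2\Re(t^2\bar ab)+p|c|^2+|a-qc|^2\tag{9}$$

is the restriction to $Z$ of an admissible function, which can be taken affine in $p$. Completing the square and using (8) gives

$$F=\mu^{-1}|b-\mu\bar t^{\,2}a|^2+|a-qc|^2+(p+\rho D)|c|^2.\tag{10}$$

Let $\mathbf z(t)$ be the vector in (8) with $c=1$, $a=q$ and $b=\mu\bar t^{\,2}q$. Both squares in (10) vanish there. It belongs to $Z$ exactly when

$$2\rho\mu\sigma=D.\tag{11}$$

### B. Producing the circles

Put $L_1=y+2-\sqrt3$ and $L_2=y+2+\sqrt3$, so that $L_1L_2=\omega^2$. For distinct $y_1,\dots,y_J$ near 1, define

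$$\Gamma=\prod_{j=1}^J\big(\sqrt{L_1}-\gamma_j\sqrt{L_2}\big),\qquad\gamma_j=\sqrt{L_1(y_j)/L_2(y_j)} .$$

Since $J$ is even, $\Gamma$ is a polynomial in $y$ of degree $J/2$ plus $\omega$ times one of degree $J/2-1$. A tilde will denote the substitution $\omega\to-\omega$. The polynomial $\Pi=\Gamma\tilde\Gamma$ has degree $J$ and simple roots $y_j$, and $\Gamma(y_j)=0$. Expanding the product shows that

$$\Gamma^2=P_0-\omega P_1,$$

where $P_0,P_1$ have positive coefficients and degrees $J,J-1$.

We require two generic properties of the $y_j$:

- **G1.** For each of $\phi=\rho$ and $\phi=\mu$, no nontrivial combination of at most $J$ of the functions $y^{i/2},\ \phi y^{i/2}$ ($i\in\mathbb Z$) vanishes at all $y_j$.
- **G2.** $P_0(-1)\ne0$.

Neither $\rho$ nor $\mu$ is rational in $\sqrt y$, so each list in G1 is linearly independent. Also, $P_0(-1)$ is a polynomial in the $\gamma_j$ with nonzero constant term. Thus G1 and G2 exclude only countably many proper analytic subsets.

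For small $\eta\in(0,1)$, set $\nu=\eta+\omega(1+y)^{e-2}$ and

$$D=(1+y)^{e-2}P_0-\eta P_1,\qquad p=(1+y)\big[\eta P_0-\omega^2(1+y)^{e-2}P_1\big].\tag{12}$$

For small enough $\eta$, $D$ has degree $n-2$ and positive coefficients, so $\mathbf D$ is positive definite. The polynomial $p$ has degree $n$, and

$$\Lambda_0:=p+\rho D=(1+y)\Gamma^2\nu .\tag{13}$$

On $y\ge0$, this function is nonnegative, and its only zeros are double zeros at the $y_j$.

Choose $\lambda^2$ to be the value of $D/(4\rho\mu)$ at $y=1$. Positivity of the coefficients puts $D(y_j)/D(1)$ between $1$ and $y_j^{n-2}$. Hence, for $y_j$ sufficiently close to 1 and small $\delta$, equation (11) on $y=y_j$ is a small perturbation of $\cos n\theta=0$. It has exactly $2n$ simple roots.

By (10), $F\ge0$ in the chart $u_0\ne0$, and its zeros there are the $2nJ$ points $\mathbf z(t)$ given by these roots. We write $T$ both for these points and for their values of $t$. Because the roots are simple, $y$, $a-q$ and $b-\mu\bar t^{\,2}a$ are local coordinates on $Z$ at each zero, with $c=1$. So the Hessian of (10) is positive definite there.

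At points of $Z$ with $u_0=0$, only $u_1,v_1,w_{n-1}$ can be nonzero, and

$$F=2|v_1|^2+\big(\lambda^2+\lim_{y\to\infty}\Lambda_0/y^n\big)|w_{n-1}|^2>0 .$$

This proves C1.

### C. Bending the circles

We deform $p$ and $D$ to $p_s=p+\sum_{i=1}^3s^ip^{(i)}$ and $D_s=D+\sum_{i=1}^3s^iD^{(i)}$, with $p^{(i)}\in\mathcal P_n$ and $D^{(i)}\in\mathcal P_{n-2}$. These define $Z_s$ and $F_s$, with $q$ unchanged. Put $\Lambda_i=p^{(i)}+\rho D^{(i)}$, and choose the first term so that

$$\Lambda_1=(1+y)\,\Gamma\,(t^{31}+\bar t^{\,31}).$$

The degrees allow this, since $J/2+32\le n$.

For fixed $\theta$, the function $p_s+\rho D_s$ has a unique minimum in $y$ near $y_j$. By (13), it is located at

$$y_j(\theta,s)=y_j-s\,\frac{t^{31}+\bar t^{\,31}}{2\Gamma'\nu}\bigg|_{y=y_j}+O(s^2),\tag{14}$$

where $\Gamma'=d\Gamma/dy$.

Expand the minimum value in powers of $s$. Its coefficients of order 0 and 1 vanish. The coefficient of order $i$ is $\Lambda_i|_{y=y_j}$ plus a polynomial in the $y$-derivatives of $\Lambda_1,\dots,\Lambda_{i-1}$. This polynomial has coefficients independent of $\theta$, and it is homogeneous of weight $i$ when $\Lambda_l$ has weight $l$.

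At each frequency $0\le f\le93$, the expression $p^{(i)}+\rho D^{(i)}$ has $2(n-f)\ge J$ free coefficients. By G1, its values on the $J$ circles can be prescribed. We can therefore choose $\Lambda_2$ with frequencies $|f|\le62$, and then $\Lambda_3$ with frequencies $|f|\le93$, to cancel the coefficients of order 2 and 3. All minimum values, and their $\theta$-derivatives, are then $O(s^4)$.

Each simple root $\tau\in T$ continues to a root $t_\tau(s)$ of $2\rho\mu\sigma=D_s$ on the curve (14). By (10), the paths $\mathbf z_\tau(s)=\mathbf z(t_\tau(s))$ satisfy C2.

**Lemma 3:** These paths satisfy C3.

*Proof.* See Appendix III.

Proposition 1 with $m=4$ now proves Theorem 3. □

*Remark 2:* Suppose only the Hermitian equations in (2) are available, as in [4], [5]. Uniqueness then forces the Hermitian squares to be independent and all columns to be isolated in $X$. Lemma 2 gives $K\le N^2-4$ for all $N\ge3$. Since Lemma 1 uses only the Hermitian equations, the maximum for that model is also $N^2-4$ when $N\ge200$.

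## VII. Conclusion

For $N\ge200$, the second-order CONFAC decomposition can identify $N^2-4$ sources and no more. No improvement of the uniqueness test of [1] can pass this value, and special mixing matrices attain it. For $70\le N<200$, the maximum is $N^2-5$ or $N^2-4$. For $4\le N<70$, the same two possibilities remain among matrices with independent Hermitian squares. We have not determined the exact value for these smaller arrays.

## Appendix I

*End of the proof of Theorem 1:* Let $N\ge70$, and let $\mathcal W$ be the complex span of $U^\perp$, of dimension at least four. It is closed under conjugate transposition. Put $d=\max_{\mathbf f}\dim\mathcal W\mathbf f$.

**Case $d\ge4$.** There are a vector $\mathbf f$ and four forms in $U^\perp$ whose matrices send $\mathbf f$ to complex-independent vectors. Taking real combinations, we obtain three forms with the same property that also vanish at $\mathbf f$.

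Choose linear coordinates in which $\mathbf f=\mathbf e_1$ and their differentials are $\Im z_2,\Im z_3,\Im z_4$. By the implicit function theorem, their zero set contains an analytic family

$$\mathbf z(\mathbf x)=(1,\ \mathbf x+O(\|\mathbf x\|^2)),\qquad\mathbf x\in\mathbb R^{N-1}\text{ small}.$$

For $i\le j$, the functions $z_iz_j$ have distinct monomials as lowest-order terms. So do the functions $\Re(z_i\bar z_j)$. Hence $N(N+1)/2$ generic points of this family have independent Hermitian squares, and their symmetric squares form a basis of all symmetric matrices.

Adjoin columns of $\mathbf H$, keeping the Hermitian squares independent, until their span contains $U$. All these squares are orthogonal to three independent forms, so there are at most $N^2-3\le K$ of them. Padding to $K$ columns gives an inequivalent matrix satisfying (3), a contradiction.

**Case $d\le3$.** We use a standard argument on locally dependent operators; compare [13]. Call $\mathbf f$ *regular* if $\dim\mathcal W\mathbf f=d$. Regular vectors form a dense open set. For such a vector, $\mathcal W_{\mathbf f}=\{\mathbf A\in\mathcal W:\mathbf A\mathbf f=0\}$ is nonzero and has codimension $d$.

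Every $\mathbf A\in\mathcal W_{\mathbf f}$ has range in $\mathcal W\mathbf f$. Indeed, $\mathbf A\mathbf g\notin\mathcal W\mathbf f$ would give $\dim\mathcal W(\mathbf f+\epsilon\mathbf g)>d$ for small $\epsilon\ne0$. So $\mathbf A^H$ kills $(\mathcal W\mathbf f)^\perp$, and its range lies in the span of $\mathcal W(\mathcal W\mathbf f)$, of dimension at most 9. Thus $\mathcal W_{\mathbf f}+\mathcal W_{\mathbf f}^H$ kills a subspace of codimension at most 12.

Let $\mathcal W_0$ be the sum of these spaces over all regular $\mathbf f$. Each has codimension at most three in $\mathcal W$, so four summands suffice. Hence $\mathcal W_0$ kills a subspace $E$ of codimension at most 48.

No nonzero matrix kills every regular vector, so $\dim\mathcal W_0\ge2$. Thus $\mathcal W_0$ contains two nonproportional Hermitian matrices. Two nonproportional operators that send every vector to collinear images have a common one-dimensional range, which is impossible for Hermitian ones. Therefore $\dim\mathcal W_0\mathbf f\ge2$ for some regular $\mathbf f$. Since $\mathcal W_{\mathbf f}\subseteq\mathcal W_0$, the codimension of $\mathcal W_0$ is at most $d-2\le1$. Write $\mathcal W=\mathcal W_0+\mathbb C\mathbf A$, with $\mathbf A$ Hermitian.

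Let $\mathbf h$ be isolated in $X$. The forms in $\mathcal W_0$ vanish on $E+\mathbb C\mathbf h$, so on that subspace $X$ is defined by $\mathbf A$ alone. Isolation forces $\mathbf A\mathbf h\perp E$ and $E\cap\ker\mathbf A\subseteq\mathbb C\mathbf h$. Thus all isolated points lie in $(\mathbf AE)^\perp$, which has dimension at most 49.

The columns indexed by $I$ are isolated and have independent Hermitian squares, so $|I|\le49^2=2401$. But (4) gives $|I|\ge N(N-1)/2-3\ge2412$. □

## Appendix II

*Proof of Proposition 1:* Put $K=N^2-m$, and evaluate all functions at unit vectors.

**Step 1: selecting $K$ points.** Let $\mathcal K$ be the space of forms vanishing on $T$. Take a basis of a complement of $\mathcal K$ in the space of all forms. Append $s^{-1}$ times a basis of a complement, in $\mathcal K$, of the span of the defining forms of $Z_0$. This gives a vector $\mathbf B_s$ of $K$ forms. The limits

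$$\mathbf b_\tau=\lim_{s\to0}\mathbf B_s(\mathbf z_\tau(s))\in\mathbb R^K$$

exist. They span $\mathbb R^K$. Indeed, a linear functional annihilating them gives $B'$ in the first complement and $B$ in the second, with $B+sB'=O(s^2)$ on all paths. Condition C3 gives $B=0$, and then $B'=0$.

We select a basis by generic lifting, as for regular triangulations [14]. For small generic $\boldsymbol\alpha_1,\boldsymbol\alpha_2,\boldsymbol\alpha_3\in\mathbb R^K$, put

$$\psi_\tau=1+\sum_{l=1}^3x_l(\tau)\,\boldsymbol\alpha_l^T\mathbf b_\tau>0 .$$

The polyhedron $\{\boldsymbol\alpha:\psi_\tau+\boldsymbol\alpha^T\mathbf b_\tau\ge0\text{ for all }\tau\}$ is nonempty and contains no line. Let $\boldsymbol\alpha^0$ be a vertex, and let $S$ index its active constraints. The vectors $\mathbf b_\tau$, $\tau\in S$, span $\mathbb R^K$.

Suppose they satisfy a relation $\sum\gamma_\tau\mathbf b_\tau=0$ of minimal support. Then $\sum\gamma_\tau\psi_\tau=0$. Up to scale, there are only finitely many minimal relations on $T$, so genericity implies $\sum\gamma_\tau x_l(\tau)\mathbf b_\tau=0$ for each $l$. By minimality, each $x_l$ is constant on the support. Since the lines $\mathbb C\mathbf u$ are distinct, the support is a single point. There $\mathbf b_\tau=0$ and $\psi_\tau=1$, so its constraint is not active. This contradiction shows that $S$ indexes a basis.

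**Step 2: keeping only these zeros.** For $s>0$ and $\boldsymbol\alpha$ near $\boldsymbol\alpha^0$, consider the admissible function

$$F_s+s^3\Big(\|\mathbf z\|^2+\sum_l x_l\,\boldsymbol\alpha_l^T\mathbf B_s+\boldsymbol\alpha^T\mathbf B_s\Big)$$

on $Z_s$. The added term and its derivatives in $\mathbf z$ are $O(s^2)$. By C1 and C2, the function is positive outside fixed small neighborhoods of $T$. In each neighborhood it has a unique minimum, which is nondegenerate and lies within $O(s^2)$ of $\mathbf z_\tau(s)$. The minimum value is

$$s^3\big(\psi_\tau+\boldsymbol\alpha^T\mathbf b_\tau+O(s)\big),$$

with an error that is continuous and uniform in $\boldsymbol\alpha$.

Brouwer's theorem gives $\boldsymbol\alpha=\boldsymbol\alpha^0+O(s)$ for which the $K$ values indexed by $S$ vanish. The other values stay positive. At the $K$ zeros, $\mathbf B_s=\mathbf b_\tau+O(s)$, so their Hermitian squares are independent.

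Fix such a small $s$ and drop it from the notation. We now have an admissible $F=\mathbf u_\perp^H\boldsymbol\Psi\mathbf u_\perp\ge0$ on $Z$ with exactly $K$ zeros $\mathbf z_1,\dots,\mathbf z_K$. They are nondegenerate and have independent Hermitian squares.

**Step 3: perturbing the equations.** Choose forms $A_1,\dots,A_K$ with $A_i(\mathbf z_k)=\delta_{ik}$, and put $A_{\boldsymbol\beta}=\sum\beta_iA_i$. For small $\epsilon>0$, consider

$$\mathbf Q=\epsilon(\boldsymbol\Psi+A_{\boldsymbol\beta}\mathbf I_2),\tag{15}$$

together with $A_0=0$ if $m=5$. In the frame $(\mathbf u,\mathbf u_\perp)$, the $(\mathbf u_\perp,\mathbf u_\perp)$ entry of (15) reads

$$\|\mathbf u_\perp^H\mathbf M\|^2+\epsilon(F+A_{\boldsymbol\beta})=0.\tag{16}$$

The remaining equations are the trace, the off-diagonal entry, and possibly $A_0=0$. At $\epsilon=0$, the first two are $\operatorname{tr}\mathbf Q=0$ and $(\mathbf u_\perp^H\mathbf M)(\mathbf M^H\mathbf u)=0$. On $Z$ we have $\mathbf M^H\mathbf u\ne0$. By (6) and transversality, the remaining equations define a manifold near each $\mathbf z_k$, depending smoothly on $(\epsilon,\boldsymbol\beta)$.

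At $\epsilon=0$, this manifold locally contains $Z$. On it, $\|\mathbf u_\perp^H\mathbf M\|^2$ vanishes along $Z$ and has positive definite Hessian in the transverse directions. Minimize the left side of (16) in these directions. The result is $\epsilon(F+A_{\boldsymbol\beta}+\epsilon\vartheta)$, viewed as a function on $Z$, with $\vartheta$ smooth.

After division by $\epsilon$, this function has a unique minimum near $\mathbf z_k$. Its value is smooth in the parameters and equals $\beta_k+O(\|\boldsymbol\beta\|^2+\epsilon)$. The implicit function theorem gives $\boldsymbol\beta=O(\epsilon)$ for which all $K$ values vanish. The system then has exactly one solution near each $\mathbf z_k$.

For small $\epsilon$ there are no other solutions. Indeed, (16) implies $F+A_{\boldsymbol\beta}\le0$, so every limit of solutions as $\epsilon\to0$ is a zero of $F$ on $Z$.

The Hermitian squares of the $K$ solutions remain independent, and so do the $m$ perturbed forms. These squares therefore span the $K$-dimensional orthogonal complement of the forms. The solutions are the columns of a rigid matrix. □

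## Appendix III

*Proof of Lemma 3:* Let $B,B'$ satisfy the hypothesis of C3. Subtract from $B+sB'$ a combination of the entries of $\mathbf Q_s$, with coefficients affine in $s$, and discard terms of order $s^2$. We may thus assume that $B$ and $B'$ contain no terms $v_i\bar v_j$. We must prove $B=0$.

For such a form,

$$B(\mathbf z(t))=\pi+2\mu\,\Re(q\bar t^{\,2}\psi)+2\mu\sigma\,\Re(\bar t^{\,2}\chi).\tag{17}$$

Here $\pi\in\mathcal P_{n+1}$ represents the $(\mathbf u,\mathbf w)$ block, as in Section V-B. The complex polynomial $\psi$ represents the terms $v_i\bar w_j$ and has degrees at most $(1,n-1)$ in $(t,\bar t)$. The complex polynomial $\chi$ represents the terms $v_i\bar u_j$ and has degrees at most $(1,1)$. These three polynomials determine $B$.

Call a polynomial or trigonometric polynomial *slow* if its frequencies satisfy $|f|\le60$. A function is *slow on $T$* if, on each circle, it agrees at the points of $T$ with a slow trigonometric polynomial. Since $2n>120$, a slow function that vanishes on $T$ vanishes on all $J$ circles.

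**Step 1.** *If (17) is slow on $T$, then $\psi=0$ and $\pi=\sigma\ell+\pi_0$, with $\ell\in\mathcal P_1$ and $\pi_0$ slow.*

Put $\hat\pi=2\Re(q\bar t^{\,2}\psi)\in\mathcal P_{n+1}$. On circle $j$, the points of $T$ are the $2n$ simple zeros of $\sigma-\sigma_j$ for a constant $\sigma_j$. In particular, the last term of (17) is slow on $T$. Dividing by $\sigma-\sigma_j$ shows that $\pi+\mu\hat\pi-\sigma\ell_j$ is slow on circle $j$, for some real trigonometric polynomial $\ell_j$ of degree at most one.

Let $\ell,\hat\ell$ be the parts of $\pi,\hat\pi$ of frequency at least $n-1$, divided by $\lambda^2t^n$. The frequencies of $\sigma$ are $0,\pm g,\pm(n-g),\pm n$, and its top term is $\lambda^2t^n$. Hence $\ell+\mu\hat\ell=\ell_j$ on circle $j$.

Each frequency of $\Im(\ell+\mu\hat\ell)$ has at most 12 terms, so G1 shows that $\ell$ and $\hat\ell$ are real-valued. Their monomials $t^i\bar t^j$ have $i\le1$ and $j\ge0$. Conjugate symmetry then gives $\ell,\hat\ell\in\mathcal P_1$.

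Thus $(\pi-\sigma\ell)+\mu(\hat\pi-\sigma\hat\ell)$ is slow on every circle. The second bracket equals $2\Re(q\phi)$, where

$$\phi=\bar t^{\,2}\psi-\bar q\,\hat\ell/2$$

has degree at most one in $t$. At a frequency $f>60$, the first bracket has at most $n+2-f$ monomials and the second at most 12. The total is below $J$. By G1, both brackets are slow polynomials.

It remains to show $\psi=0$. Write $q=\sum_\gamma q_\gamma t^\gamma$, with $\gamma\in\{0,g,n\}$ and $q_\gamma>0$. If $j\notin\{0,1,g,g+1,n,n+1\}$, the coefficient of $t^{\gamma+i}\bar t^j$ in $2\Re(q\phi)$ is $q_\gamma\phi_{ij}$, for $i=0,1$. This monomial is not slow for at least one of $\gamma=0,n$. So $\phi_{ij}=0$.

We can therefore write $\phi=\sum_\gamma q_\gamma\bar t^\gamma\phi_\gamma$, with each $\phi_\gamma$ of degrees at most $(1,1)$. Then

$$2\Re(q\phi)=\sum_{\gamma,\gamma'}q_\gamma q_{\gamma'}\,t^\gamma\bar t^{\gamma'}(\phi_{\gamma'}+\bar\phi_\gamma).$$

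The nine blocks have disjoint supports, and those with $\gamma\ne\gamma'$ contain no slow monomial. Hence $\phi_{\gamma'}=-\bar\phi_\gamma$ whenever $\gamma\ne\gamma'$. As there are three indices, all $\phi_\gamma$ coincide, and

$$\bar t^{\,2}\psi=\bar q\,(\phi_0+\hat\ell/2).$$

Since $q(0)\ne0$, $\bar t^{\,2}$ divides the last bracket. That bracket has degree at most one in $\bar t$, so $\psi=0$.

**Step 2: reduction to polynomials.** The form $B$ vanishes on $T$, so Step 1 applies to it. Along the paths,

$$\mu\sigma=\frac{D_s}{2\rho},\qquad\sigma=\frac{D_s}2+\frac{\kappa D_s}{2\rho},\qquad\rho D_s=-p_s+O(s^4).$$

Put $\zeta=\kappa\ell+2\Re(\bar t^{\,2}\chi)\in\mathcal P_3$. Substitution in (17) gives

$$\rho^2B=\rho^2(\pi_0+D_s\ell/2)-p_s\zeta/2+O(s^4)=\beta_0+s\beta_1+O(s^2),\tag{18}$$

where $\beta_0,\beta_1\in\mathcal P_{n+5}$ are slow and are evaluated at $t_\tau(s)$. Since $\beta_0$ vanishes on $T$, it vanishes on all circles. Thus

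$$\beta_0=\Pi E,\qquad E\in\mathcal P_{e+5}.$$

**Step 3: the bending forces $E=0$.** On the circles, $\Pi'=\Gamma'\tilde\Gamma$. By (14), the derivative of (18) along a path at $s=0$ is

$$\beta_1-\tilde\Gamma E\,(t^{31}+\bar t^{\,31})/(2\nu).$$

This is slow, because $31+e+5\le45$. By hypothesis, it equals $-\rho^2B'$ on $T$. So Step 1 also applies to $B'$. The computation (18) at $s=0$ then shows that $\rho^2B'$ agrees on $T$ with a slow element of $\mathcal P_{n+5}$. Consequently, some slow $\beta\in\mathcal P_{n+5}$ satisfies

$$2\nu\beta=\tilde\Gamma E\,(t^{31}+\bar t^{\,31})$$

on $T$, and hence on all circles.

For $0\le f\le e+5$, let $t^fE_f(y)$ be the component of $E$ of frequency $f$. Let $t^{31+f}\hat\beta(y)$ be the component of $\beta$ of frequency $31+f$. Then $\deg E_f\le e+5$ and $\deg\hat\beta\le n-26$. The product $E\bar t^{\,31}$ has only negative frequencies, so $2\nu\hat\beta=\tilde\Gamma E_f$ at every $y_j$. Multiplying by $\tilde\nu$ and using $\Gamma(y_j)=0$ yields

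$$2(\nu\tilde\nu)\,\hat\beta=(\Gamma\nu+\tilde\Gamma\tilde\nu)\,E_f\tag{19}$$

at these $J$ points.

Both sides are polynomials in $y$. The factor $\nu\tilde\nu=\eta^2-\omega^2(1+y)^{2e-4}$ has degree $2e-2$. The left side has degree at most $n-10<J$, and the right side has degree at most $J/2+22<J$. So (19) is an identity.

At any complex root of $\nu\tilde\nu$, choose the sign of $\omega$ so that $\nu=0$. Then $\Gamma\nu+\tilde\Gamma\tilde\nu=2\eta\tilde\Gamma$. This value is nonzero: $\nu\tilde\nu$ is negative on $[0,\infty)$, so it shares no root with $\Pi=\Gamma\tilde\Gamma$. The two bracketed factors in (19) are therefore coprime, and $\nu\tilde\nu$ divides $E_f$. Since $e+5<2e-2$, we get $E_f=0$. As $E$ is real-valued, $E=0$.

**Step 4: conclusion.** The identity $\beta_0=0$ reads

$$(1+y)^2\omega^2(2\pi_0+D\ell)=p\,\zeta .\tag{20}$$

At the roots of $(1+y)\omega^2$, the bracket defining $p$ in (12) equals $\eta P_0$. This is nonzero at $y=-1$ by G2. It is nonzero at the roots of $\omega^2$ because $P_0^2-\omega^2P_1^2=\Pi^2$. So the cubic $(1+y)\omega^2$ divides every frequency component of $\zeta$.

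The components of nonzero frequency have degree at most two in $y$, so they vanish. The component of frequency zero is $\kappa$ times a polynomial of degree at most one. Since $\kappa$ is coprime to the cubic, this component also vanishes. Hence $\zeta=0$, and $\ell$ has no component of frequency zero.

Frequency $-1$ of $\zeta$ gives $\ell_{01}\kappa+\chi_{10}y=0$, so $\ell_{01}=0$ and $\ell=0$. Then $\Re(\bar t^{\,2}\chi)=0$, which gives $\chi=0$ because $\bar t^{\,2}\chi$ has only negative frequencies. Finally, (20) gives $\pi_0=0$. Thus $\pi=\psi=\chi=0$, and $B=0$. □

## References

[1] A. L. F. de Almeida, X. Luciani, A. Stegeman, and P. Comon, "CONFAC decomposition approach to blind identification of underdetermined mixtures based on generating function derivatives," *IEEE Trans. Signal Process.*, vol. 60, no. 11, 2012.

[2] A. Yeredor, "Blind source separation via the second characteristic function," *Signal Processing*, vol. 80, no. 5, pp. 897–902, 2000.

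[3] P. Comon and M. Rajih, "Blind identification of under-determined mixtures based on the characteristic function," *Signal Processing*, vol. 86, no. 9, pp. 2271–2281, 2006.

[4] L. De Lathauwer and J. Castaing, "Blind identification of underdetermined mixtures by simultaneous matrix diagonalization," *IEEE Trans. Signal Process.*, vol. 56, no. 3, pp. 1096–1105, 2008.

[5] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173, 2016.

[6] K. Ranestad, A. Seigal, and K. Wang, "A real generalized trisecant trichotomy," arXiv:2409.01356, 2024.

[7] E. Angelini, C. Bocci, and L. Chiantini, "Real identifiability vs complex identifiability," arXiv:1608.07197, 2016.

[8] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

[9] A. Degtyarev, I. Itenberg, and V. Kharlamov, "On the number of components of a complete intersection of real quadrics," arXiv:0806.4077, 2008.

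[10] J. Eriksson and V. Koivunen, "Complex random vectors and ICA models: Identifiability, uniqueness and separability," arXiv:cs/0512063, 2005.

[11] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, vol. 52, no. 9, pp. 2625–2636, 2004.

[12] A. M. Kagan, Y. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. New York: Wiley, 1973.

[13] M. Brešar and P. Šemrl, "On locally linearly dependent operators and derivations," *Trans. Amer. Math. Soc.*, vol. 351, 1999.

[14] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*. Boston: Birkhäuser, 1994.
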